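# Low rank matrix recovery under four moments: a short proof

Claude

*Autonomous unpublished manuscript*

***Abstract*—Kabanava, Rauhut and Terstiege proved that nuclear norm minimization recovers all approximately rank $r$ matrices of size $n_1\times n_2$, stably and robustly, from $m\ge Cr\max\{n_1,n_2\}$ random measurements. The measurement matrices need only have independent, centered entries of variance one with bounded fourth moments. The known proof combines the rank null space property, Mendelson's small ball theorem and Latała's theorem on norms of random matrices.**

**We give a short proof that invokes none of these results and yields a sharper error bound. A comparison inequality, proved by distinguishing two cases, reduces the problem to the spectral norm of the sum of the measurement matrices. After symmetrization, this sum is a multiple of a standard Gaussian matrix plus a remainder for which the Frobenius norm is a sufficient bound. The comparison also covers rank one measurements from Gaussian vectors and exact 4-designs.**

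## I. Recovery of low rank matrices by nuclear norm minimization

An unknown matrix $X\in\mathbb R^{n_1\times n_2}$ is observed through

$$b=\mathcal A(X)+\varepsilon,\qquad \mathcal A(X)=(\langle A_j,X\rangle)_{j=1}^m,\qquad \|\varepsilon\|_2\le\eta. \tag{1}$$

When $X$ is close to a matrix of small rank, the usual estimate [14] is a solution $\hat X$ of the convex program

$$\min_Z\|Z\|_*\quad\text{subject to }\|\mathcal A(Z)-b\|_2\le\eta. \tag{2}$$

In the Hermitian version of the problem, $X$, $Z$ and the $A_j$ lie in the real vector space $\mathcal H_n$ of complex Hermitian $n\times n$ matrices. Throughout, $A_1,\dots,A_m$ are independent copies of a random matrix $\Phi$.

Our purpose is to give a simpler proof of the main theorem of Kabanava, Rauhut and Terstiege [4, Theorem 1], which is also Theorem 1 of the longer article with Kueng [3].

### A. Notation and standard facts

The singular values of $Z$ are $\sigma_1(Z)\ge\sigma_2(Z)\ge\cdots$. Its nuclear, Frobenius and spectral norms are $\|Z\|_*$, $\|Z\|_2$ and $\|Z\|_\infty$, and $\langle Y,Z\rangle=\operatorname{tr}(Y^*Z)$. We put

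$$n=\max\{n_1,n_2\},\qquad s_r(X)=\sum_{j>r}\sigma_j(X),\qquad S=\sum_{j=1}^mA_j.$$

Beyond basic linear algebra and probability, the proof of Theorem 1 uses three textbook facts [1], [19].

- *Bounded differences.* Let $Y$ be a function of $m$ independent variables that changes by at most $L$ when one variable is changed. Then $\mathbb P(Y\le\mathbb EY-t)\le e^{-2t^2/(mL^2)}$ for $t\ge0$.
- The unit sphere of $\mathbb R^d$ has a $\frac14$-net with at most $9^d$ points.
- The expected maximum of $N$ standard Gaussian variables is at most $\sqrt{2\log N}$.

## II. Main results

### A. Measurement matrices with independent entries

Assume that the entries $\Phi_{kl}$ of $\Phi$ are independent real random variables with

$$\mathbb E\Phi_{kl}=0,\qquad \mathbb E\Phi_{kl}^2=1,\qquad \mathbb E\Phi_{kl}^4\le C_4.$$

**Theorem 1.** *There are constants $c_1,c_2,c_3>0$, depending only on $C_4$, with the following property. Let $1\le r\le\min\{n_1,n_2\}$, $0<\rho<1$ and*

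$$m\ge c_1\rho^{-2}nr.$$

*Then, with probability at least $1-e^{-c_2m}$, for all $X$ and $b$ as in (1), every solution $\hat X$ of (2) satisfies*

$$\|X-\hat X\|_2\le\max\Big\{\frac{2\rho}{\sqrt r}\,s_r(X),\ \frac{c_3\eta}{\sqrt m}\Big\}. \tag{3}$$

*In particular,*

$$\|X-\hat X\|_2\le\frac{2(1+\rho)^2}{(1-\rho)\sqrt r}\,s_r(X)+\frac{(3+\rho)c_3}{1-\rho}\cdot\frac{\eta}{\sqrt m}.$$

The last inequality is the conclusion of [4, Theorem 1]. The only earlier proof known to us is the one in [3], [4]. Its combination of the null space property and the small ball theorem remains the framework of recent work on heavy tailed measurements [2]. Our proof differs from it in three places.

1. **The spectral norm.** The deepest input in [3], [4] is Latała's inequality [7], whose original proof uses a multiscale net construction (see [18, Section 4.1] for a later proof). We avoid it by using $m\ge n$. The conditional standard deviations of the entries of the symmetrized sum differ from $\sqrt m$ by $O(1)$ in mean square. Making them all equal therefore costs only $O(n)$ in Frobenius norm (Lemma 6).

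2. **The empirical process.** The small ball theorem [5], [12], [16] is proved by symmetrization and the contraction principle, and it is applied through the Paley–Zygmund inequality. Lemma 4 replaces the first two tools by one pointwise inequality, and no small ball probability has to be estimated. We keep from that method the idea of clipping the measurements and then using bounded differences.

3. **The deterministic step.** The null space theorem and the convex hull inclusion used in [4] are replaced by a direct argument (Lemma 3). This step is essentially known. The set $E$ below is that of Tang and Nehorai [15], and the block decomposition goes back to Recht, Fazel and Parrilo [14], see also [13].

We have not found Lemma 4 or the splitting in Lemma 6 in the literature.

### B. Rank one measurements

As a by-product we recover [4, Theorems 2 and 5], which build on [6]. A random unit vector $w\in\mathbb C^n$ is drawn from a *4-design* if $\mathbb E(ww^*)^{\otimes4}$ is the same as for a uniformly distributed unit vector.

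**Theorem 2.** *Let $n\ge2$. The conclusion of Theorem 1 holds on $\mathcal H_n$, with absolute constants, in each of the following cases.*

*(a) $\Phi=aa^*$ for a standard complex Gaussian vector $a$, and $m\ge c_1\rho^{-2}nr$.*

*(b) $\Phi=\sqrt{n(n+1)}\,ww^*$ with $w$ drawn from a 4-design, and $m\ge c_1\rho^{-2}nr\log n$.*

Huang and Li [2] have removed the logarithm in (b) by deeper methods. We do not treat the approximate designs of [4, Theorem 7].

## III. Proofs

Until Section III-B, the underlying space may be $\mathbb R^{n_1\times n_2}$ or $\mathcal H_n$. It suffices to bound $\mathcal A$ from below on the nonempty compact set

$$E=\{M:\ \|M\|_2=1,\ \|M\|_*\le4\sqrt r/\rho\}.$$

**Lemma 3.** *If $\|\mathcal A(M)\|_2\ge1/\tau>0$ for all $M\in E$, then for all $X$ and $b$ as in (1), every solution of (2) satisfies*

$$\|X-\hat X\|_2\le\max\{2\rho\,s_r(X)/\sqrt r,\ 2\tau\eta\}.$$

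*Proof.* Put $M=\hat X-X$ and $s=s_r(X)$. Since $X$ is feasible, $\|X+M\|_*\le\|X\|_*$ and $\|\mathcal A(M)\|_2\le2\eta$.

In the singular bases of $X$, split all matrices into four blocks, with upper left block of size $r\times r$. Then $X=\operatorname{diag}(X_{11},X_{22})$ and $\|X_{22}\|_*=s$. Deleting the off-diagonal blocks of a matrix $Z$ does not increase its nuclear norm, because it averages $Z$ with $\operatorname{diag}(I,-I)\,Z\operatorname{diag}(I,-I)$. Hence

$$\|X_{11}\|_*+s\ \ge\ \|X+M\|_*\ \ge\ \|X_{11}\|_*-\|M_{11}\|_*+\|M_{22}\|_*-s,$$

that is, $\|M_{22}\|_*\le\|M_{11}\|_*+2s$. The matrices $(M_{11}\ M_{12})$, $M_{21}$ and $M_{11}$ have rank at most $r$, so

$$\|M\|_*\le\|(M_{11}\ M_{12})\|_*+\|M_{21}\|_*+\|M_{11}\|_*+2s\le3\sqrt r\,\|M\|_2+2s.$$

If $\|M\|_2>2\rho s/\sqrt r$, this gives $M/\|M\|_2\in E$, and then $\|M\|_2\le\tau\|\mathcal A(M)\|_2\le2\tau\eta$. ☐

### A. A comparison inequality

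We change one summand at a time, as in the usual proofs of the contraction principle [8]–[11]. Monotonicity of $\psi$ lets us do so without random signs.

**Lemma 4.** *Let $\mathbb E\Phi=0$, and let $\psi:\mathbb R\to\mathbb R$ be nondecreasing and 1-Lipschitz. If $\mathbb E\psi(\langle\Phi,M\rangle)\ge\mu$ for all $M\in E$, then*

$$\mathbb E\min_{M\in E}\sum_{j=1}^m\psi(\langle A_j,M\rangle)\ \ge\ m\mu+\mathbb E\min_{M\in E}\langle S,M\rangle.$$

*Proof.* For $0\le j\le m$ let

$$Y_j=\min_{M\in E}\Big(\sum_{i\le j}\psi(\langle A_i,M\rangle)+\sum_{i>j}\langle A_i,M\rangle\Big).$$

These variables are integrable, and it suffices to show $\mathbb EY_j\ge\mathbb EY_{j-1}+\mu$ for $j\ge1$.

Fix all $A_i$ with $i\ne j$. Let $F(M)$ be the sum of the terms with $i\ne j$, and let $\ell(M)=\langle A_j,M\rangle$. Thus $Y_{j-1}=\min_E(F+\ell)$ and $Y_j=\min_E(F+\psi\circ\ell)$. Choose a minimizer $M_0$ of $F$ on $E$, which does not depend on $A_j$. For $M\in E$,

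$$F(M)+\psi(\ell(M))-\psi(\ell(M_0))\ \ge\
\begin{cases}
F(M_0)&\text{if }\ell(M)\ge\ell(M_0),\\
F(M)+\ell(M)-\ell(M_0)&\text{if }\ell(M)<\ell(M_0).
\end{cases}$$

The first case uses monotonicity and the choice of $M_0$. The second uses the Lipschitz property. Both expressions on the right are at least $Y_{j-1}-\ell(M_0)$, so

$$Y_j\ \ge\ Y_{j-1}+\psi(\ell(M_0))-\ell(M_0).$$

With respect to $A_j$, the variable $\psi(\ell(M_0))$ has mean at least $\mu$ and $\ell(M_0)$ has mean zero. Integrating first over $A_j$ and then over the other matrices proves the claim. ☐

**Proposition 5.** *Let $\mathbb E\Phi=0$, $K\ge1$ and $L=\sqrt{2K}$. Suppose that, for each $M\in E$, the variable $\xi=\langle\Phi,M\rangle$ satisfies*

$$\mathbb E\xi^2\ge1,\qquad\mathbb E\xi^4\le K(\mathbb E\xi^2)^2<\infty, \tag{4}$$

*and suppose that*

$$\mathbb E\|S\|_\infty\le\frac{\rho\,m}{32L\sqrt r}. \tag{5}$$

*Then the conclusion of Theorem 1 holds with $c_2=1/(512K^2)$ and $c_3=32L$.*

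*Proof.* Take $\psi(t)=\min\{\max\{t,0\},L\}$. We have

$$2\psi(t)\ge t+t^2/L-t^4/L^3\qquad(t\in\mathbb R).$$

To check this, rescale to $L=1$. On $[-1,1]$ the left side is $t+|t|\ge t+t^2$. The right side is negative for $t<-1$ and at most $1$ for $t>1$.

Let $\xi_0=\xi/(\mathbb E\xi^2)^{1/2}$. Then $\psi(\xi)\ge\psi(\xi_0)$, and therefore

$$\mathbb E\psi(\xi)\ge\frac12\Big(\frac1L-\frac K{L^3}\Big)=\frac1{4L}.$$

Put $Y=\min_{M\in E}\sum_j\psi(\langle A_j,M\rangle)$. Lemma 4, the inequality $|\langle S,M\rangle|\le\|S\|_\infty\|M\|_*$ and (5) give

$$\mathbb EY\ge\frac m{4L}-\frac{4\sqrt r}{\rho}\,\mathbb E\|S\|_\infty\ge\frac m{8L}.$$

Changing one $A_j$ changes $Y$ by at most $L$. By bounded differences, $Y\ge m/(16L)$ outside an event of probability at most $e^{-m/(128L^4)}=e^{-c_2m}$. Outside this event, since $\psi(t)\le|t|$, every $M\in E$ satisfies

$$\sqrt m\,\|\mathcal A(M)\|_2\ge\sum_j|\langle A_j,M\rangle|\ge Y\ge\frac m{16L}.$$

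Now apply Lemma 3 with $\tau=16L/\sqrt m$. ☐

### B. Proof of Theorem 1

Let $\Phi$ be as in Section II-A, and put $K=\max\{3,C_4\}$. For $\|M\|_2=1$, independence gives $\mathbb E\langle\Phi,M\rangle^2=1$ and

$$\mathbb E\langle\Phi,M\rangle^4=\sum_{p}M_p^4\,\mathbb E\Phi_p^4+3\sum_{p\ne q}M_p^2M_q^2\le K, \tag{6}$$

where $p,q$ run over the matrix positions. Thus (4) holds, and only (5) remains.

**Lemma 6.** *We have $\mathbb E\|S\|_\infty\le\sqrt{2\pi}\,\big(6\sqrt{mn}+\sqrt K\,n\big)$.*

*Proof.* We begin with the standard Gaussian symmetrization [8], which is also used in [7]. Write $A_{j;kl}$ for the entries of $A_j$. Let $A'_j$ be copies of the $A_j$ and let $g_{j;kl}$ be standard Gaussian variables, all independent. Put $\delta_{j;kl}=\operatorname{sign}g_{j;kl}$. Then

$$\begin{aligned}
\mathbb E\|S\|_\infty
&\le\mathbb E\Big\|\Big(\sum_j\delta_{j;kl}(A_{j;kl}-A'_{j;kl})\Big)_{kl}\Big\|_\infty\\
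&\le2\,\mathbb E\Big\|\Big(\sum_j\delta_{j;kl}A_{j;kl}\Big)_{kl}\Big\|_\infty
\le\sqrt{2\pi}\;\mathbb E\Big\|\Big(\sum_jg_{j;kl}A_{j;kl}\Big)_{kl}\Big\|_\infty.
\end{aligned}$$

The first step is Jensen's inequality, together with the fact that the differences $A_{j;kl}-A'_{j;kl}$ are independent and symmetric. The last step is Jensen's inequality in the moduli $|g_{j;kl}|$, which are independent of the signs and have mean $\sqrt{2/\pi}$.

Let $v_{kl}=(\sum_jA_{j;kl}^2)^{1/2}$, and let $G$ be an independent $n_1\times n_2$ standard Gaussian matrix. Given the $A_j$, the last matrix above has the same distribution as

$$(v_{kl}G_{kl})_{kl}=\sqrt m\,G+D,\qquad D_{kl}=(v_{kl}-\sqrt m)\,G_{kl}.$$

Since $|v-\sqrt m|\le|v^2-m|/\sqrt m$ for $v\ge0$,

$$\mathbb ED_{kl}^2\le\frac{\operatorname{Var}(v_{kl}^2)}m=\operatorname{Var}(\Phi_{kl}^2)\le K.$$

Hence $\mathbb E\|D\|_\infty\le(\mathbb E\|D\|_2^2)^{1/2}\le\sqrt K\,n$.

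Finally, let $x$ and $y$ range over $\frac14$-nets of the two unit spheres, each with at most $9^n$ points. Then $\|G\|_\infty\le\max_{x,y}x^*Gy+\frac12\|G\|_\infty$, and each $x^*Gy$ is standard Gaussian. So $\mathbb E\|G\|_\infty\le2\sqrt{2n\log81}\le6\sqrt n$. ☐

Take $c_1=(576L)^2$, where $L=\sqrt{2K}$. If $m\ge c_1\rho^{-2}nr$, then $m\ge Kn$, and Lemma 6 gives

$$\mathbb E\|S\|_\infty\le7\sqrt{2\pi}\sqrt{mn}\le18\sqrt{mn}\le\frac{\rho\,m}{32L\sqrt r}.$$

This is (5), so Theorem 1 follows from Proposition 5. ☐

## IV. Proof of Theorem 2

Multiply each $A_j$ by an independent random sign, and $b_j$ by the same sign. This leaves (2) unchanged and makes the measurement matrices centered. We check (4) and (5), with $S$ now denoting the signed sum.

### A. Gaussian measurements

Normalize $a$ so that $\mathbb Eaa^*=I$. Let $M\in\mathcal H_n$ have $\|M\|_2=1$ and eigenvalues $\lambda_i$. Then $\xi=a^*Ma$ is distributed as $\sum_i\lambda_ie_i$, where the $e_i$ are independent exponential variables with mean $1$, variance $1$ and fourth central moment $9$. Thus $\mathbb E\xi^2=(\operatorname{tr}M)^2+1$. The expansion (6) gives $\mathbb E(\xi-\operatorname{tr}M)^4\le9$, so

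$$(\mathbb E\xi^4)^{1/4}\le|\operatorname{tr}M|+\sqrt3\le2(\mathbb E\xi^2)^{1/2}.$$

This is (4) with $K=16$.

For a unit vector $x$ and $t^2\le\frac12$, we have $\mathbb Ee^{t\,x^*Sx}=(1-t^2)^{-m}\le e^{2t^2m}$. Also $\|S\|_\infty\le2\max_x|x^*Sx|$, where $x$ ranges over a $\frac14$-net of the unit sphere of $\mathbb C^n$ with at most $81^n$ points. For $m\ge2n$ and $t=\sqrt{n/m}$, Jensen's inequality yields

$$\mathbb E\|S\|_\infty\le\frac2t\log\big(2\cdot81^n e^{2t^2m}\big)\le16\sqrt{mn}.$$

So (5) holds for $m\ge c_1\rho^{-2}nr$ with a large enough absolute constant $c_1$.

### B. 4-designs

The second and fourth moments of $w^*Mw$ are the same as for the uniform unit vector $a/\|a\|_2$, which is independent of $\|a\|_2$. Moreover $\mathbb E\|a\|_2^4=n(n+1)$ and $\mathbb E\|a\|_2^8\ge n^2(n+1)^2$. Hence $\langle\Phi,M\rangle$ has the same second moment as in the Gaussian case, and its fourth moment is no larger. Again (4) holds with $K=16$.

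The matrix Bernstein inequality [17, Theorem 6.1.1] states that a sum $S$ of independent, centered Hermitian $n\times n$ matrices, each of spectral norm at most $B$, satisfies

$$\mathbb E\|S\|_\infty\le\sqrt{2\|\mathbb ES^2\|_\infty\log(2n)}+\tfrac13B\log(2n).$$

Here we may take $B=n+1$, and $\mathbb Eww^*=I/n$ gives $\mathbb ES^2=m(n+1)I$. So (5) holds for $m\ge c_1\rho^{-2}nr\log n$ with a large enough absolute constant $c_1$. In both cases Proposition 5 completes the proof. ☐
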